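# Mirrored Noise Injection For Convex Losses: Which Distributions Reduce The Variance?

Claude

*Autonomous unpublished manuscript*

## Abstract

Injecting noise into the weights is a common way to steer training toward flat minima. The noise stability optimization algorithm of Ju, Li, and Zhang evaluates the gradient at a perturbation and at its mirror image, instead of at two independent perturbations. This choice is motivated by one convex function of one variable under Gaussian noise. We ask for which noise distributions it is justified on every convex loss, in every dimension.

For noise with i.i.d. coordinates of law $\mu$, let $R(\mu)\le 2$ be the worst ratio between the variances of the mirrored and the independent estimator. The value 2 means that the mirrored query can be wasted entirely. We find three regimes. First, $R(\mu)\le1$ if and only if $\mu$ is Gaussian. Second, if $\mu$ dominates a multiple of Lebesgue measure on some interval, then $R(\mu)<2$ exactly when its tails halve over steps of a fixed length. Third, $R(\mu)=2$ for every lattice distribution, including random signs and arbitrarily fine roundings of the Gaussian. The positive result rests on a dimension-free inequality for the gradients of two convex functions under a product measure. The lattice result shows that this inequality is false on the discrete cube, although it holds on the solid cube.

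## 1. Introduction

Random weight perturbations act as a regularizer. Given a loss $f:\mathbb R^d\to\mathbb R$ and a symmetric distribution $\mathcal P$, consider

$$F(W)=\mathop{\mathbb E}_{U\sim\mathcal P}[f(W+U)].$$

For small isotropic noise, $F$ is close to $f$ plus a multiple of the Hessian trace [12, 13]. Ju, Li, and Zhang [12] minimize $F$ with an algorithm called noise stability optimization (NSO). They compare two unbiased estimators of $\nabla F(W)$ that cost two gradient queries each:

$$T=\tfrac12\big(\nabla f(W+U)+\nabla f(W-U)\big),\qquad G=\tfrac12\big(\nabla f(W+U)+\nabla f(W+U')\big),\tag{1}$$

where $U'$ is an independent copy of $U$. NSO uses $T$. Their Example 1 shows that $T$ has the smaller variance for $f(w)=w^4/4$ under Gaussian noise. Their convergence bounds allow any symmetric $\mathcal P$ and depend on it only through moments.

The estimator $T$ is an antithetic variate [8]. The classical guarantee for such estimators requires the integrand to be monotone in each coordinate [7], and Hashemi et al. [9] make it quantitative under stronger monotonicity assumptions. See [5, 11, 14] for other couplings and recent applications. In one dimension the classical guarantee covers every convex $f$. In higher dimensions it requires each entry of the Hessian to keep a fixed sign, which can fail even for logistic regression.

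A similar restriction appears in the literature on covariance inequalities. Hu [10] proved a Gaussian covariance inequality for arbitrary pairs of convex functions. Its extensions to other product measures by Bonnefont et al. [4] assume sign conditions on Hessian entries or coordinate symmetries. We know of no dimension-free comparison of $T$ and $G$ for non-Gaussian noise that uses convexity alone.

This paper asks what convexity alone gives. For a symmetric law $\mu$ on $\mathbb R$, take $\mathcal P=\mu^{\otimes d}$ and define

$$R(\mu)=\sup\frac{\operatorname{var}[T]}{\operatorname{var}[G]}.\tag{2}$$

The supremum is over all dimensions $d$, all convex $f$ with Lipschitz gradient, and all $W$ with $\operatorname{var}[G]>0$. One might expect the central limit theorem to make the choice of $\mu$ irrelevant. Our main result shows the opposite. The Gaussian is the only law for which mirroring never hurts. For uniform or Laplace noise it can hurt, but the second query always removes a fixed fraction of the variance. For lattice noise no such fraction exists.

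The Gaussian upper bound is a direct use of the known argument behind Hu's inequality. Our contributions are its converse and the other two regimes. For the upper bound, we pair random principal submatrices of two Hessians, selected with Dirichlet and Neumann heat kernels. This handles uniform noise, and an operator inequality transfers the result to laws with a uniform component. For the lattice lower bound, we superpose oscillations on many random partitions of the coordinates, so that a move between lattice points can excite only a few of them.

**Notations:** For a random vector $Z$, let $\operatorname{var}[Z]=\mathbb E\|Z-\mathbb EZ\|^2$. Norms and inner products of functions are taken in $L^2$ of the underlying probability measure. We write $\mathbf H[f(W)]$ for the Hessian. For a convex function with Lipschitz gradient, it exists almost everywhere, is bounded and positive semidefinite, and is the weak derivative of the gradient. We write $A\preceq B$ if $B-A$ is positive semidefinite.

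## 2. Algorithm

This section recalls the two algorithms and explains why the ratio (2) is the quantity that separates them. Rescaling $\mu$ does not change $R(\mu)$, so we normalize it.

**Assumption 1** *The law $\mu$ is symmetric about zero and has variance one. The loss $f$ is convex with Lipschitz gradient, and gradient queries are exact.*

Both algorithms iterate $W_{t+1}=W_t-\eta\,\hat g(W_t)$ with $2k$ queries per step. In NSO, $\hat g$ is the average of $k$ independent copies of $T$. In weight-perturbed SGD (WP-SGD), it is the average of $k$ independent copies of $G$.

The two queries of NSO also give the half-difference

$$D=\tfrac12\big(\nabla f(W+U)-\nabla f(W-U)\big).$$

We have $\nabla f(W+U)=T+D$, where $T$ is even in $U$ and $D$ is odd. These two parts are uncorrelated, so

$$2\operatorname{var}[G]=\operatorname{var}[\nabla f(W+U)]=\operatorname{var}[T]+\mathbb E\|D\|^2.\tag{3}$$

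Hence $R(\mu)\le2$, and a ratio near 2 means that the mirrored pair is barely better than a single query. Also, a bound $\operatorname{var}[T]\le C\,\mathbb E\|D\|^2$ is equivalent to a ratio of at most $2C/(C+1)$.

The following standard calculation links the variance to the error floor. We measure the error by $e_t=\mathbb E\langle\nabla F(W_t),W_t-W^\star\rangle$, which is twice the excess loss when $F$ is quadratic.

**Proposition 2** *Suppose Assumption 1 holds and $f$ is strongly convex. Let $W^\star$ minimize $F$, and let $v=\operatorname{var}[\hat g(W^\star)]$. For small $\eta$, every limit point of $n^{-1}\sum_{t<n}e_t$ equals $\frac{\eta v}{2}(1+O(\sqrt\eta))$. Consequently, $R(\mu)$ is the supremum over strongly convex losses of the ratio between the error floors of NSO and WP-SGD, in the limit $\eta\to0$.*

The proof is in App. C.5.

## 3. Main Results

Let $q(t)=\Pr[|X|>t]$ for $X\sim\mu$. We use three properties of $\mu$.

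- It has *halving tails* if there is $h>0$ such that $q(t+h)\le q(t)/2$ for all $t\ge0$. This is the criterion of Bobkov and Götze [3] for the Poincaré inequality on convex functions. It implies a finite exponential moment.
- It has a *uniform component* if $\mu=\varepsilon\operatorname{Unif}(I)+(1-\varepsilon)\nu$ for some $\varepsilon\in(0,1]$, some interval $I$ of positive length, and some law $\nu$. This holds whenever $\mu$ has a density that is positive and continuous at one point.
- It is *separated* if there is $\Delta>0$ such that distinct points of its support are at distance at least $\Delta$. Every lattice law and every finitely supported law is separated.

**Theorem 3** *Let $\mu$ satisfy Assumption 1.*

*(a) If $\mu$ is Gaussian, then $R(\mu)=1$. Otherwise, $R(\mu)>1$.*

*(b) If $\mu$ has a uniform component, then $R(\mu)<2$ if and only if $\mu$ has halving tails. For the uniform law, $R(\mu)\le3/2$.*

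*(c) If $\mu$ is separated, then $R(\mu)=2$.*

For Gaussian noise the gain has an exact formula (Lemma 5, App. A), which contains the motivating example of [12].

**Example 1** *Let $f(w)=w^4/4$, and let $u,u_\rho$ be jointly Gaussian with mean zero, variance $\sigma^2$, and correlation $\rho$. Lemma 5 gives*

$$\operatorname{var}[G]-\operatorname{var}[T]=\frac{\sigma^2}{2}\int_{-1}^0 9\,\mathbb E\big[(w+u)^2(w+u_\rho)^2\big]\,d\rho=4.5\,w^4\sigma^2+7.5\,\sigma^6,$$

*in agreement with Eq. (7) of [12].*

The upper bounds also apply to weakly convex losses. Suppose $f+\frac\kappa2\|\cdot\|^2$ is convex. Adding the quadratic shifts $T$ by a constant and shifts $D$ by $\kappa U$. So whenever $R(\mu)<2$,

$$\operatorname{var}[T]\le C\,\mathbb E\|D+\kappa U\|^2$$

with $C$ independent of the dimension. We may take $C=1$ for Gaussian noise and $C=3$ for uniform noise. NSO can estimate the right-hand side without bias from the queries it already makes.

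## 4. Consequences for Common Distributions

Table 1 applies Theorem 3 to familiar laws. Rounding the Gaussian to a grid, however fine, moves $R$ from 1 to 2. Conversely, adding any amount of uniform noise to random signs restores a dimension-free gain.

Table 1: Worst-case ratio of $\operatorname{var}[T]$ to $\operatorname{var}[G]$ over convex losses.

| Coordinate law $\mu$ | $R(\mu)$ |
|---|---|
| Gaussian | $1$ |
| Uniform | in $(1,3/2]$ |
| Laplace; random signs plus independent uniform noise | in $(1,2)$ |
| Student's $t$ with finite variance | $2$ |
| Random signs; centered binomial; rounded Gaussian | $2$ |

These are worst-case statements. Our lattice examples have enormous dimension, so they rule out dimension-free guarantees but do not predict behavior at practical sizes. In particular, we do not claim that they explain the experimental comparison of noise distributions in [16]. We leave open the exact value of $R$ for uniform and Laplace noise. We also leave open whether $R<2$ for laws such as the Cantor distribution, which are not separated and have no uniform component.

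## Appendix A. Upper Bound

Throughout this appendix, $f_1,f_2:\mathbb R^d\to\mathbb R$ are convex functions with Lipschitz gradients, and

$$u=f_1-f_2,\qquad \Phi=f_1+f_2.$$

The choice $f_1(x)=f(W+x)$, $f_2(x)=f(W-x)$ gives

$$\nabla u(U)=2T,\qquad\nabla\Phi(U)=2D.\tag{4}$$

The next theorem says that the fluctuations of two convex gradients cannot nearly cancel.

**Theorem 4** *Suppose $\mu$ satisfies Assumption 1, has halving tails with step $h$, and has a uniform component $\varepsilon\operatorname{Unif}(I)$. Then for every $d$ and $U\sim\mu^{\otimes d}$,*

$$\operatorname{var}[\nabla u(U)]\le C\operatorname{var}[\nabla\Phi(U)],\qquad C=O\!\left(\frac{(1+h)^2}{\varepsilon^2|I|^2}\right),$$

*where the implied constant is absolute.*

### A.1. Proof Overview

Convexity enters through the fact that $\operatorname{Tr}[AB]\ge0$ for positive semidefinite $A$ and $B$. For Gaussian noise this fact is enough, as in [10].

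**Lemma 5** *Let $U,U'\sim N(0,\sigma^2\operatorname{Id}_d)$ be independent, and let $U_\rho=\rho U+\sqrt{1-\rho^2}\,U'$. For convex $f$ with Lipschitz gradient,*

$$\operatorname{var}[G]-\operatorname{var}[T]=\frac{\sigma^2}{2}\int_{-1}^0\mathbb E\operatorname{Tr}\big[\mathbf H[f(W+U)]\,\mathbf H[f(W+U_\rho)]\big]\,d\rho\ \ge\ 0.$$

For uniform noise, we apply the same fact to random principal submatrices. The resulting quadratic form is within a factor of three of the variance.

**Lemma 6** *If $U$ is uniform on $I^d$ for an interval $I$, then $\operatorname{var}[\nabla u(U)]\le3\operatorname{var}[\nabla\Phi(U)]$.*

The tail condition is used only to show that $u$ is close to affine along each coordinate.

**Lemma 7** *Let $d=1$, and let $\mu$ satisfy Assumption 1 and have halving tails with step $h$. Put $K=2(1+4h)^2$ and $b=\mathbb E[Xu(X)]$, where $X\sim\mu$. Then*

$$\|u-\mathbb Eu-bx\|^2\le K\operatorname{var}[\Phi'],\qquad\|u'-b\|^2\le K\operatorname{var}[\Phi'].$$

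The three lemmas are proved in App. C.

**Proof of Theorem 4** Write $V=\operatorname{var}[\nabla\Phi(U)]$. The function $u$ is square integrable, because it grows at most quadratically and $\mu$ has all moments.

*Step 1: one coordinate at a time.* On $L^2(\mu)$, let $Q$ be the orthogonal projection onto the span of $x$. Let $N$ be the orthogonal projection onto the complement of the span of $\{1,x\}$. Let $Q_i$ and $N_i$ be these operators acting on coordinate $i$. Then $Q_iu=x_ib_i$, where $b_i$ is a function of the other coordinates. Apply Lemma 7 along coordinate $i$, average over the other coordinates, and sum over $i$. By the law of total variance,

$$\sum_i\langle u,N_iu\rangle\le KV,\qquad\sum_i\|\partial_iu-b_i\|^2\le KV.\tag{5}$$

It remains to bound $\sum_i\operatorname{var}[b_i]$.

*Step 2: conditioning on the mixture.* Draw each $U_i$ from $\operatorname{Unif}(I)$ with probability $\varepsilon$ and from $\nu$ otherwise. Set $Y_i=*$ in the first case and $Y_i=U_i$ in the second. Let $A=\{i:Y_i=*\}$. Given $Y$, the coordinates in $A$ are uniform on $I^A$ and the others are fixed. Lemma 6, applied to the restrictions of $f_1$ and $f_2$, gives

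$$\mathbb E\sum_{i\in A}\operatorname{var}[\partial_iu\mid Y]\le3\,\mathbb E\sum_{i\in A}\operatorname{var}[\partial_i\Phi\mid Y]\le3V.$$

By (5), it follows that $\mathbb E\sum_{i\in A}\operatorname{var}[b_i\mid Y]\le(6+2K)V$.

Define $P$ on $L^2(\mu)$ by $P\phi=\mathbb E\big[\mathbb E[\phi(U_1)\mid Y_1]\,\big|\,U_1\big]$. It is self-adjoint, fixes constants, and satisfies $0\preceq P\preceq\operatorname{Id}$. Put $P_{-i}=\prod_{j\ne i}P_j$. Then

$$\mathbb E\operatorname{var}[b_i\mid Y]=\langle b_i,(\operatorname{Id}-P_{-i})b_i\rangle=\langle u,Q_i(\operatorname{Id}-P_{-i})u\rangle.$$

The variable $\operatorname{var}[b_i\mid Y]$ is independent of the event $i\in A$, which has probability $\varepsilon$. Therefore

$$\sum_i\langle u,Q_i(\operatorname{Id}-P_{-i})u\rangle\le\frac{6+2K}{\varepsilon}\,V.\tag{6}$$

*Step 3: a spectral gap in one coordinate.* Let $\gamma=\langle x,(\operatorname{Id}-P)x\rangle=\varepsilon|I|^2/12$, so that $0<\gamma\le1$. Write a mean-zero $\phi\in L^2(\mu)$ as $ax+N\phi$. The triangle inequality gives

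$$|a|\sqrt\gamma\le\|(\operatorname{Id}-P)^{1/2}\phi\|+\|N\phi\|.$$

Squaring, and using $\|\phi\|^2=a^2+\|N\phi\|^2$, we obtain

$$(\operatorname{Id}-P)+N\succeq\frac\gamma3\operatorname{Id}\quad\text{on mean-zero functions.}\tag{7}$$

*Step 4: combining the coordinates.* Take the Efron–Stein decomposition [6], $u=\sum_{S\subseteq[d]}u_S$. Here $u_S$ lies in the space $\mathcal H_S$ of functions that depend only on the coordinates in $S$ and have mean zero in each of them. These spaces are mutually orthogonal, and $Q_i,N_i,P_i$ preserve each of them.

Fix $S$ with $|S|\ge2$, and let $i\mapsto i'$ be a cyclic permutation of $S$. On $\mathcal H_S$ we have $N_i+Q_i=\operatorname{Id}$ for $i\in S$. Operators on different coordinates commute, and $P_{-i}\preceq P_{i'}$. So on $\mathcal H_S$,

$$N_i+Q_i(\operatorname{Id}-P_{-i})\succeq(N_i+Q_i)(\operatorname{Id}-P_{i'})=\operatorname{Id}-P_{i'}.$$

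Add $N_{i'}$ to both sides, apply (7), and sum over $i\in S$:

$$\sum_{i\in S}\big(2N_i+Q_i(\operatorname{Id}-P_{-i})\big)\succeq\frac\gamma3\,|S|\operatorname{Id}.$$

Each operator in the sum is positive semidefinite on the whole space. Hence (5) and (6) give

$$\sum_i\operatorname{var}[b_i]=\sum_{|S|\ge2}\sum_{i\in S}\|Q_iu_S\|^2\le\sum_{|S|\ge2}|S|\,\|u_S\|^2\le\frac3\gamma\Big(2K+\frac{6+2K}{\varepsilon}\Big)V.$$

Finally, using (5) again and $K\ge2$,

$$\operatorname{var}[\nabla u]\le2KV+2\sum_i\operatorname{var}[b_i]\le\frac{44K}{\varepsilon\gamma}\,V.\qquad\blacksquare$$

## Appendix B. Lower Bound

All examples in this appendix use $W=0$.

### B.1. A Lattice Example

For a separated law, the estimators see $\nabla f$ only on a discrete set. It is therefore enough to verify convexity between points of that set. We use the following extension theorem from [1]; see [15] for finite sets.

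**Proposition 8 (Azagra, Le Gruyer, and Mudarra)** *Let $E\subseteq\mathbb R^d$, $\phi:E\to\mathbb R$, $g:E\to\mathbb R^d$, and $M>0$. Suppose that for all $x,y\in E$,*

$$\phi(y)-\phi(x)-\langle g(x),y-x\rangle\ge\frac1{2M}\|g(y)-g(x)\|^2.$$

*Then there is a convex $f:\mathbb R^d\to\mathbb R$ with Lipschitz gradient such that $f=\phi$ and $\nabla f=g$ on $E$.*

For a block of coordinates $B$, write $t_B(z)=|B|^{-1/2}\sum_{i\in B}z_i$. We will place an oscillation $\sin t_B$ on every block of $J$ different partitions. The next lemma, proved in App. C.4, bounds their combined effect by a quantity that does not depend on $J$. It is in the spirit of the gap between testing a quadratic form on indicator vectors and on all vectors [2].

**Lemma 9** *Let $J\ge2$ and $m_1\ge20J^4$ be integers, and set $m_{l+1}=m_l^{10}$. For every sufficiently large multiple $d$ of $m_J^2$, there are partitions $\Pi_1,\dots,\Pi_J$ of $[d]$, where the blocks of $\Pi_l$ have size $m_l^2$, such that for all $z\in\mathbb R^d$,*

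$$\sum_{l=1}^J\sum_{B\in\Pi_l}m_l\min\{t_B(z)^2,1\}\le4\big(\|z\|^2+|\operatorname{supp}z|\big).\tag{8}$$

**Theorem 10** *If $\mu$ satisfies Assumption 1 and is separated, then $R(\mu)=2$.*

**Proof** Fix $J\ge2$. For $Z\sim N(0,1)$, we have $\operatorname{var}[\cos Z]=(1-e^{-1})^2/2>1/6$. By the central limit theorem, we can choose $m_1\ge20J^4$ so large that $\operatorname{var}[\cos t_B(U)]\ge1/6$ whenever $|B|\ge m_1^2$. Take the partitions from Lemma 9, and set

$$\delta=J^{-1/4},\qquad\lambda=\frac{18(1+\Delta^{-2})}{\delta}.$$

For signs $\xi_1,\dots,\xi_J$ to be chosen below, define

$$f_0(x)=\sum_{l=1}^J\sum_{B\in\Pi_l}m_l\Big(\xi_l\sin t_B(x)+\frac\delta2\,t_B(x)^2\Big)+\frac\lambda2\|x\|^2.$$

The gradient of $f_0$ is Lipschitz, with some constant $L_0$.

*Convexity on the support.* For an increment $\tau$, the first-order Taylor remainder of $\pm\sin t+\delta t^2/2$ at any point is at least

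$$\frac\delta2\tau^2-\min\Big\{\frac{\tau^2}2,\,2|\tau|\Big\}\ge-\min\Big\{\frac{\tau^2}2,\frac2\delta\Big\}\ge-\frac2\delta\min\{\tau^2,1\}.$$

Let $x,y\in E:=(\operatorname{supp}\mu)^d$ and $z=y-x$. Separation gives $|\operatorname{supp}z|\le\Delta^{-2}\|z\|^2$. By (8),

$$f_0(y)-f_0(x)-\langle\nabla f_0(x),z\rangle\ge\Big(\frac\lambda2-\frac{8(1+\Delta^{-2})}\delta\Big)\|z\|^2\ge\|z\|^2\ge\frac{\|\nabla f_0(y)-\nabla f_0(x)\|^2}{L_0^2}.$$

Proposition 8 now gives a convex $f$ with Lipschitz gradient such that $\nabla f=\nabla f_0$ on $E$.

*The two variances.* Let $B_l(i)$ be the block of $\Pi_l$ that contains $i$. Since $U$ and $-U$ lie in $E$,

$$T_i=\sum_l\xi_l\cos t_{B_l(i)}(U),\qquad D_i=\delta\sum_lt_{B_l(i)}(U)+\lambda U_i.$$

Averaging $\operatorname{var}[T]$ over independent uniform signs $\xi_l$ removes the cross terms between levels. So some choice of signs gives $\operatorname{var}[T]\ge dJ/6$.

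For $l<l'$, the covariance of $t_{B_l(i)}(U)$ and $t_{B_{l'}(i)}(U)$ is at most $m_l/m_{l'}\le1/m_1$. Hence $\mathbb E\big(\sum_lt_{B_l(i)}(U)\big)^2\le J+J^2/m_1\le2J$, and

$$\mathbb E\|D\|^2\le d\,(4\delta^2J+2\lambda^2)=O(d\sqrt J),$$

where the constant depends only on $\Delta$. Thus $\mathbb E\|D\|^2/\operatorname{var}[T]\to0$ as $J\to\infty$. By (3), $R(\mu)=2$. ■

### B.2. A Long-Tailed Example

When the tails do not halve, the maximum of many coordinates has large fluctuations, an observation that goes back to [3]. We use this maximum to switch the gradient along one extra coordinate on and off.

**Theorem 11** *If $\mu$ satisfies Assumption 1 and does not have halving tails, then $R(\mu)=2$.*

**Proof** Let $h$ be large enough that $q(h)\le1/4$. There is $t\ge0$ with $q(t+h+1)>q(t)/2$. Then $0<q(t)\le1/2$. Put $n=\lfloor1/(2q(t))\rfloor$, so that $1/4\le nq(t)\le1/2$. For $Y\sim\mu^{\otimes n}$,

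$$\Pr[\|Y\|_\infty\le t]\ge\frac12,\qquad\Pr[\|Y\|_\infty>t+h+1]\ge1-e^{-1/8}>\frac1{10}.\tag{9}$$

With $\beta=\log(2n)$, let $M(y)=\beta^{-1}\log\sum_j2\cosh(\beta y_j)$. This function is even and convex, its gradient is Lipschitz with norm at most one, and $\|y\|_\infty\le M(y)\le\|y\|_\infty+1$.

Let $\psi(s)=\min\{1,(s-t-1)_+/h\}$, and let $\Psi$ be a primitive of $\psi$. Since $\Psi$ is convex and nondecreasing,

$$f(x_0,y)=h^{-1/2}\,\Psi\big(\sqrt h\,x_0+M(y)\big)$$

is convex, and its gradient is Lipschitz. It satisfies

$$|\partial_0f(x_0,y)-\psi(M(y))|\le\frac{|x_0|}{\sqrt h},\qquad\|\nabla_yf\|\le\frac1{\sqrt h}.$$

As $\psi\circ M$ is even, $\mathbb E\|D\|^2\le2/h$. By (9), $\psi(M(Y))$ equals 0 with probability at least $1/2$ and equals 1 with probability at least $1/10$. Its variance is therefore at least $1/20$, so $\operatorname{var}[T]^{1/2}\ge20^{-1/2}-h^{-1/2}$. Letting $h\to\infty$ in (3) finishes the proof. ■

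### B.3. A Logistic Example

Among light-tailed laws, a logistic loss on two data points already detects every non-Gaussian distribution.

**Theorem 12** *If $\mu$ satisfies Assumption 1 and is not Gaussian, then $R(\mu)>1$.*

**Proof** By Theorem 11, we may assume that $\mu$ has halving tails. Then $\Lambda(\theta)=\log\mathbb Ee^{\theta X}$ is finite on some interval $(-2\theta_0,2\theta_0)$. Let $r(\theta)=\Lambda(\theta)/\theta^2$. This function is positive and tends to $1/2$ at zero.

We claim that there are $a,b\in(0,\theta_0)$ with

$$2r(2a)-r(a)>r(b).\tag{10}$$

Suppose not. Letting $a\to0$ gives $r(b)\ge1/2$. Letting $b\to0$ gives $r(2a)-\frac12\le\frac12\big(r(a)-\frac12\big)$, and iterating this gives $r(2a)\le1/2$. So $\Lambda(\theta)=\theta^2/2$ near zero. Then $\mu$ is Gaussian, a contradiction.

By (10), there are positive integers $n,m$ with $1<\frac{mb^2}{na^2}<\frac{2r(2a)-r(a)}{r(b)}$. Equivalently,

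$$mb^2>na^2,\qquad n\Lambda(2a)>2n\Lambda(a)+2m\Lambda(b).\tag{11}$$

Let $v_\pm=(\pm a\mathbf 1_n,\,b\mathbf 1_m)\in\mathbb R^{n+m}$ and $f(x)=e^{\langle v_+,x\rangle}+e^{\langle v_-,x\rangle}$. Its gradient is square integrable, and

$$\begin{aligned}2(\operatorname{var}[T]-\operatorname{var}[G])&=\mathbb E\langle\nabla f(U),\nabla f(-U)\rangle-\|\mathbb E\nabla f(U)\|^2\\&=2\|v_+\|^2+2(mb^2-na^2)\,e^{n\Lambda(2a)}-4mb^2\,e^{2n\Lambda(a)+2m\Lambda(b)}.\end{aligned}$$

By (11), this is positive once $n$ and $m$ are multiplied by a large common integer.

Finally, replace $e^s$ by the shifted and scaled logistic loss $A\log(1+e^s/A)$, which is convex with Lipschitz derivative. As $A\to\infty$, its derivative increases to $e^s$. The gradients therefore converge in $L^2$, and the strict inequality persists for large $A$. ■

### B.4. Proof of Theorem 3

For (a), Lemma 5 gives $R\le1$ for the Gaussian. For the reverse inequality, take $d=1$ and $f'(x)=(x-t)_+$ with $t>0$. Then $f'(U)f'(-U)=0$, so the ratio equals $1-(\mathbb Ef')^2/\operatorname{var}[f']$. This tends to 1 as $t\to\infty$, because $(\mathbb Ef')^2\le\Pr[U>t]\,\mathbb E[f'^2]$. All other laws are covered by Theorem 12.

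For (b), combine (3) and (4) with Theorem 4, or with Lemma 6 for the uniform law. The converse is Theorem 11. Part (c) is Theorem 10. ■

## Appendix C. Proofs for Technical Lemmas

### C.1. Proof of Lemma 5

Expand $\nabla f(W+U)$ in Hermite polynomials, and let $w_n$ be the squared norm of its degree-$n$ part. That part has parity $(-1)^n$, so

$$\operatorname{var}[G]-\operatorname{var}[T]=-\frac12\sum_{n\ge1}(-1)^nw_n.$$

Since $\nabla f$ is Lipschitz, $\sum_nnw_n<\infty$, and the expansion can be differentiated termwise in $L^2$. Mehler's formula then gives

$$\sigma^2\,\mathbb E\operatorname{Tr}\big[\mathbf H[f(W+U)]\,\mathbf H[f(W+U_\rho)]\big]=\sum_{n\ge1}n\rho^{n-1}w_n.$$

Integrating over $\rho\in[-1,0]$ proves the identity. The integrand is nonnegative because both Hessians are positive semidefinite. ■

### C.2. Proof of Lemma 6

By translation and scaling, take $I=[0,\pi]$. Let $L_{\rm N}$ and $L_{\rm D}$ denote $-d^2/dx^2$ with Neumann and Dirichlet boundary conditions. Their eigenfunctions are $\cos nx$ and $\sin nx$, respectively. Their heat kernels satisfy $0\le p^{\rm D}_t\le p^{\rm N}_t$ and $p_t^{\rm N}>0$. For $S\subseteq[d]$, let $K_t^S$ act as $e^{-tL_{\rm D}}$ on the coordinates in $S$ and as $e^{-tL_{\rm N}}$ on the others.

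*Positivity.* Given $t>0$ and $x,y\in I^d$, form a random set $A$ that contains each $i$ independently with probability $p^{\rm D}_t(x_i,y_i)/p^{\rm N}_t(x_i,y_i)$. Principal submatrices of positive semidefinite matrices are positive semidefinite. So for almost every $(x,y)$,

$$\sum_{i,j\in A}\partial_{ij}f_1(x)\,\partial_{ij}f_2(y)\ge0.$$

Average over $A$, multiply by $\prod_lp^{\rm N}_t(x_l,y_l)$, and integrate over $x$ and $y$. This gives

$$\sum_{i,j}\big\langle\partial_{ij}f_1,\,K_t^{\{i,j\}}\partial_{ij}f_2\big\rangle\ge0,\tag{12}$$

where $\{i,i\}=\{i\}$. For a Lipschitz function $g$, define

$$\mathcal B_i(g)=\int_0^\infty\sum_j\big\langle\partial_jg,\,K_t^{\{i,j\}}\partial_jg\big\rangle\,dt.$$

By (12) and polarization, $\sum_i\mathcal B_i(\partial_iu)\le\sum_i\mathcal B_i(\partial_i\Phi)$. The lemma therefore follows from

$$\tfrac13\operatorname{var}[g]\le\mathcal B_i(g)\le\operatorname{var}[g].\tag{13}$$

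*Proof of (13).* Expand $g$ in the orthonormal cosine basis in all coordinates other than $i$. Denote the coefficients by $g_{\mathbf n}(x_i)$, where $\mathbf n=(n_j)_{j\ne i}$, and put $\omega^2=\sum_{j\ne i}n_j^2$. Then

$$\operatorname{var}[g]=\operatorname{var}[g_{\mathbf 0}]+\sum_{\mathbf n\ne\mathbf 0}\|g_{\mathbf n}\|^2.$$

Integration by parts shows that, in coordinate $j$, the $n$-th sine coefficient of $\partial_jg$ is $-n$ times the $n$-th cosine coefficient of $g$. Hence $\mathcal B_i(g)$ is the sum over $\mathbf n$ of

$$\int_0^\infty e^{-\omega^2t}\Big(\omega^2\langle g_{\mathbf n},e^{-tL_{\rm D}}g_{\mathbf n}\rangle+\langle g_{\mathbf n},L_{\rm N}e^{-tL_{\rm N}}g_{\mathbf n}\rangle\Big)dt.$$

The first term comes from $j\ne i$ and the second from $j=i$. For $\mathbf n=\mathbf 0$, the integral equals $\operatorname{var}[g_{\mathbf 0}]$. Otherwise $\omega\ge1$, and the integral equals $\|g_{\mathbf n}\|^2-\langle g_{\mathbf n},E_\omega g_{\mathbf n}\rangle$, where

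$$E_\omega=\omega^2\big[(\omega^2+L_{\rm N})^{-1}-(\omega^2+L_{\rm D})^{-1}\big].$$

For $x\le y$, the kernels of the two resolvents with respect to Lebesgue measure are

$$\frac{\cosh(\omega x)\cosh(\omega(\pi-y))}{\omega\sinh(\omega\pi)}\qquad\text{and}\qquad\frac{\sinh(\omega x)\sinh(\omega(\pi-y))}{\omega\sinh(\omega\pi)}.$$

So $E_\omega$ has kernel $\omega\cosh(\omega(x+y-\pi))/\sinh(\omega\pi)$. This operator has rank two. Its eigenfunctions $\cosh(\omega(x-\frac\pi2))$ and $\sinh(\omega(x-\frac\pi2))$ have eigenvalues

$$\frac12\pm\frac{\omega\pi}{2\sinh(\omega\pi)}.$$

For $\omega\ge1$, we have $\frac{\omega\pi}{2\sinh(\omega\pi)}\le\frac\pi{2\sinh\pi}<\frac16$. Thus $0\preceq E_\omega\preceq\frac23\operatorname{Id}$, which proves (13). ■

### C.3. Proof of Lemma 7

Subtracting affine functions from $f_1$ and $f_2$ changes neither side of either inequality. So assume that both functions and their derivatives vanish at zero. Then $|u|\le\Phi$ and $|u'|\le|\Phi'|$. Zero is a median of $\Phi'(X)$, and a mean is within one standard deviation of any median. Hence $\|\Phi'\|^2\le2\operatorname{var}[\Phi']$.

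We next prove the form of the convex Poincaré inequality of [3] that we need. Halving tails give $\mathbb E(|X|-s)_+=\int_s^\infty q\le2h\,q(s)$ for $s\ge0$. Let $\psi$ be continuous and nondecreasing on $[0,\infty)$ with $\psi(0)=0$. Integrating against $d\psi(s)$ yields

$$\mathbb E\int_0^{|X|}\psi(s)\,ds\le2h\,\mathbb E\,\psi(|X|).$$

Apply this to the derivatives of $\Phi(s)^2$ and $\Phi(-s)^2$, and average the two results. By symmetry of $\mu$, we get $\|\Phi\|^2\le4h\,\mathbb E[\Phi|\Phi'|]$. The Cauchy–Schwarz inequality then gives $\|\Phi\|\le4h\|\Phi'\|$.

The function $u-\mathbb Eu-bx$ is an orthogonal projection of $u$, so its norm is at most $\|u\|\le4h\|\Phi'\|$. Also $|b|\le\|u\|$, so $\|u'-b\|\le(1+4h)\|\Phi'\|$. Squaring gives both claims. ■

### C.4. Proof of Lemma 9

For an integer $1\le s\le d$, put $\theta=s/d$. Call level $l$ *fine for $s$* if $m_l<\theta^{-1/10}$. We first find partitions with the following property.

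> **(P)** For every $s$ and all distinct levels $l,l'$ that are fine for $s$, if $V$ is a union of at most $Js/m_l$ blocks of $\Pi_l$ and $V'$ is a union of at most $Js/m_{l'}$ blocks of $\Pi_{l'}$, then $|V\cap V'|<s/J^2$.

*Random partitions satisfy (P).* Obtain the partitions by applying independent uniform permutations to fixed partitions with labeled blocks. Fix $s,l,l'$ and the labels of the chosen blocks. Then $V$ and $V'$ are independent uniform sets of given sizes, each at most $Js\theta^{-1/10}$. Because a fine level exists, $20J^4\le m_1<\theta^{-1/10}$. With $p=\lceil s/J^2\rceil$,

$$\Pr\big[|V\cap V'|\ge p\big]\le\binom{|V|}p\Big(\frac{|V'|}d\Big)^p\le\big(eJ^4\theta^{4/5}\big)^p\le\theta^{0.7s/J^2}.$$

Each of the two label sets has at most $r=Js/m_1\le d$ elements. So each can be chosen in at most $(ed/r)^r\le\theta^{-2r}$ ways, and the pair in at most $\theta^{-4r}\le\theta^{-0.2s/J^2}$ ways. By a union bound, (P) fails with probability at most

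$$J^2\sum_{1\le s\le d/2}(s/d)^{s/(2J^2)}.$$

Each term tends to zero as $d\to\infty$ and is at most $2^{-s/(2J^2)}$. By dominated convergence, the sum tends to zero. So partitions satisfying (P) exist for all large $d$.

*Property (P) implies (8).* Let $z\ne0$, $S=\operatorname{supp}z$, and $s=|S|$. We use the bound

$$m_l\min\{t_B(z)^2,1\}\le m_l|t_B(z)|\le\sum_{i\in B}|z_i|,\tag{14}$$

and we split the left-hand side of (8) into four parts.

1. *Levels with $m_l\ge1/\theta$.* Level $l$ has $d/m_l^2$ blocks, so it contributes at most $d/m_l$. The total is at most $2\theta d=2s$.

2. *Levels with $\theta^{-1/10}\le m_l<1/\theta$.* There is at most one such level, because $m_{l+1}=m_l^{10}$. By (14), it contributes at most $\sqrt s\,\|z\|$.

3. *Blocks of fine levels with $|S\cap B|<m_l/J$.* By Cauchy–Schwarz, $m_lt_B(z)^2\le J^{-1}\sum_{i\in B}z_i^2$. The total over all levels is at most $\|z\|^2$.

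4. *The remaining blocks of fine levels.* Level $l$ has at most $Js/m_l$ of these. Let $V_l$ be their union, and let $k_i$ be the number of sets $V_l$ that contain $i$. Every integer $k\ge0$ satisfies $k^2\le1+3\binom k2$, so (P) gives
$$\sum_{i\in S}k_i^2\le s+3\sum_{l<l'}|V_l\cap V_{l'}|\le\frac{5s}2.$$
By (14), these blocks contribute at most $\sum_ik_i|z_i|\le2\sqrt s\,\|z\|$.

The four parts sum to at most $2s+\|z\|^2+3\sqrt s\,\|z\|\le4(s+\|z\|^2)$. ■

### C.5. Proof of Proposition 2

Let $f$ be $\alpha$-strongly convex with $L$-Lipschitz gradient. Put $a_t=\mathbb E\|W_t-W^\star\|^2$ and $v_t=\mathbb E\|\hat g(W_t)\|^2$. For fixed perturbations, $\hat g$ is $L$-Lipschitz, and $\hat g(W^\star)$ has mean zero. Therefore

$$a_{t+1}=a_t-2\eta e_t+\eta^2v_t,\qquad e_t\ge\alpha a_t,\qquad|\sqrt{v_t}-\sqrt v|\le L\sqrt{a_t}.$$

For $\eta\le\alpha/(2L^2)$, these relations give $a_{t+1}\le(1-\eta\alpha)a_t+2\eta^2v$, so $\limsup_ta_t\le2\eta v/\alpha$. Every limit point of $v_t$ is thus $v(1+O(\sqrt\eta))$. Averaging the first identity over $t<n$ proves the first claim.

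The ratio of the two error floors therefore tends to $\operatorname{var}[T]/\operatorname{var}[G]$, evaluated at $W^\star$. This is at most $R(\mu)$.

Conversely, take any convex $f$ and any point $W$. Add $\frac\alpha2\|\cdot\|^2$ to $f$, together with a linear term that makes $W$ the minimizer of $F$. This leaves $\operatorname{var}[T]$ unchanged and replaces $D$ by $D+\alpha U$. Letting $\alpha\to0$ in (3) recovers the original ratio. ■
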